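# Lower Bounds on Correlative Sparsity for Concave Cost Transportation Problems under Linear Changes of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Mizutani and Yamashita used a linear change of variables to obtain a convergent hierarchy of sparse semidefinite programming (SDP) relaxations for the concave cost transportation problem (CCTP) with $p$ suppliers and $q$ demanders. Its cliques have $\min\{p,q\}+1$ variables. We prove that this size is optimal up to a constant factor, unless exponentially many cliques are used. For quadratic and for square root costs, and for infinitely many $p$, we construct a CCTP with $p\le q\le p^{O(1)}$, bounded demands and bounded cost coefficients. On this problem, every sparse sum-of-squares relaxation with at most $2^{cp}$ cliques of at most $cp$ variables has additive error $\Omega(p)$ at every relaxation order, where $c>0$ is a constant. The new variables may be any affine functions of the transportation amounts and may depend on the costs, provided that no feasible solution is cut off. The cliques need not have the running intersection property. The error has the same order as that of the linear programming relaxation by secants.

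**Key words:** transportation problem, concave cost minimization, SDP relaxation, correlative sparsity, change of variables, lower bound

## 1 Introduction

Let $I$ be a set of $p$ suppliers with supplies $a_i>0$, and let $J$ be a set of $q$ demanders with demands $b_j>0$. Given univariate concave functions $f_{ij}$, the concave cost transportation problem (CCTP) is

$$
(\mathbf Q):\left|\begin{array}{ll}\text{Minimize}& f(x)=\displaystyle\sum_{i\in I}\sum_{j\in J}f_{ij}(x_{ij})\\[2mm] \text{subject to}&\displaystyle\sum_{j\in J}x_{ij}=a_i,\ i\in I,\qquad \sum_{i\in I}x_{ij}=b_j,\ j\in J,\qquad x\ge0.\end{array}\right.
$$

The sparse SDP relaxations of Waki et al. [18] are built on a collection of subsets of the variables, called cliques or *components*. They converge if the collection has the running intersection property and an Archimedean condition holds [7]. Their size is governed by the largest component. Kim et al. [9] proposed searching for a linear change of variables that makes the components small.

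Mizutani and Yamashita [14] found such a change explicitly for CCTPs with quadratic or square root costs. They first consider a simplified problem without demand constraints, where partial sums give components of size two. Taking partial sums a second time gives components of size $\min\{p,q\}+1$ for $(\mathbf Q)$. They point out that smaller components might exist, and compare their collection with heuristic ones by experiment.

There is much room in which to look for an improvement. One may choose another change of variables, adapt it to the costs, or use many changes at once. One may also give up the running intersection property, which is sufficient for convergence but not necessary.

We show that, with fewer than exponentially many components, all of these together gain at most a constant factor. We construct CCTPs with $p\le q\le p^{O(1)}$ whose optimal value exceeds that of the simplified problem by $\Omega(p)$. A relaxation with at most $2^{cp}$ components of size at most $cp$ recovers only a small fraction of this difference, however large its order. The fraction can be made arbitrarily small by decreasing the constant $c$ and increasing the exponent of $q$. The conclusion persists if the dense relaxation of Lasserre [11] of order at most $cp$ is added. We require that the reformulation keep all feasible solutions, and we do not determine the best value of $c$.

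The closest earlier result on component sizes is due to Balada Gaggioli [1]. Suppose that each constraint is split by its own partial sums. Then the treewidth is at least that of the graph with one extra vertex per constraint, which for $(\mathbf Q)$ is a subdivision of $K_{p,q}$. This bound concerns one class of reformulations, presupposes the running intersection property, and does not estimate the error of a relaxation.

Dey et al. [4] exhibit a polytope with exponentially many facets that sparse linear inequalities approximate badly after every rotation. Lower bounds for general SDP formulations appear in [5, 10, 12]. They require one feasible region to serve many cost functions, so they do not apply to relaxations chosen for a single instance. Nie et al. [15] characterize tightness at a finite order for a given collection. We know of no earlier bound on the limiting error that allows arbitrary linear forms chosen after the instance.

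Our instances encode the parity equations of Grigoriev [6] and Schoenebeck [16] through a local reduction, in the manner of Tulsiani [17]. Such a reduction handles functions of a few entries of $x$. The difficulty is that a single real linear form can determine all entries of an integer point. We therefore add random perturbations of small cost. After them, any $k$ real linear forms can be simulated, up to an exponentially small error, by $O(k)$ linear forms modulo $7$. A further perturbation makes these forms depend on few entries.

Several ingredients have precedents. Replacing nonnegative functions by functions of few variables plus a small error follows Chan et al. [3]. Short integer relations and random walks are used for linear sketches by Li et al. [13]. The entropy argument for approximate shift invariance goes back to Kaimanovich and Vershik [8]. The last step is a random restriction of the kind used in proof complexity [2].

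Section 2 defines the relaxations and states the theorem. Section 3 constructs the CCTPs and evaluates their optimal values. Section 4 studies linear images of the random perturbations, and Section 5 completes the proof. Section 6 lists what remains open.

### 1.1 Notation and Terminology

We write $\mathcal P\subseteq\mathbb R^{pq}$ for the feasible region of $(\mathbf Q)$ and $\zeta$ for its optimal value. The *simplified problem* is obtained by replacing the demand constraints with $x_{ij}\le b_j$. It splits into one problem per supplier, and its optimal value is denoted by $\zeta_0$. A sum of squares of polynomials is abbreviated as SOS. All functions are Borel measurable.

For a random vector $Y$ and a vector $v$, let $\tau(Y;v)$ be the total variation distance between the laws of $Y$ and $Y+v$. We have
$$\tau(Y;-v)=\tau(Y;v),\qquad \tau(Y;v+v')\le\tau(Y;v)+\tau(Y;v').$$
Adding an independent random vector to $Y$ does not increase $\tau(Y;v)$. We identify the field $\mathbb F_7$ with $\{0,\dots,6\}$.

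## 2 SDP Relaxations with Change of Variables

### 2.1 Reformulations and Certificates

A *linear reformulation* of $(\mathbf Q)$ is a polynomial optimization problem in variables $z$, with cost $\hat f$ and constraints $\hat g\ge0$, $\hat h=0$, together with a map $x\mapsto z(x)$. We require the following.

- Each coordinate of $z(x)$ is an affine function of $x$ or a function of one entry $x_{ij}$.
- For every $x\in\mathcal P$, the point $z(x)$ is feasible and $\hat f(z(x))=f(x)$.

The numbers of variables and constraints are unrestricted. Both reformulations in [14] are of this type; the second uses the additional variables $x_{ij}^{1/2}$.

Let $C_1,\dots,C_T$ be arbitrary subsets of the variables, with orders $\omega_1,\dots,\omega_T$. The sparse relaxation is
$$
\text{Maximize}\quad\eta\quad\text{subject to}\quad \hat f-\eta=\sum_{\nu=1}^T\Big(\phi_\nu+\sum_{\hat g}\phi_{\nu,\hat g}\,\hat g+\sum_{\hat h}\theta_{\nu,\hat h}\,\hat h\Big).\tag{1}
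$$
All polynomials in the $\nu$th bracket involve only variables in $C_\nu$. The multipliers $\phi_\nu$ and $\phi_{\nu,\hat g}$ are sums of squares of polynomials of degree at most $\omega_\nu$. We work with this SOS form. The moment form has the same value whenever there is no duality gap, as in [14].

Our bound holds for a larger class of identities.

**Definition 1.** A *$(k,T)$-certificate* for $\eta\in\mathbb R$ is an identity
$$
f(x)-\eta=\sum_{\nu=1}^T\sigma_\nu(A_\nu x)+\sum g(x)h(x)^2,\qquad x\in\mathcal P,\tag{2}
$$
of the following form. Each $A_\nu$ is a real $k\times pq$ matrix, and $\sigma_\nu$ is nonnegative on $A_\nu\mathcal P$. The second sum is finite but may have any length. In each of its terms, $g$ is nonnegative on $\mathcal P$ and depends on at most $k$ entries of $x$, while $h$ is a finite sum of functions of at most $k$ entries each.

The functions $\sigma_\nu$ need not be polynomials. In particular, no relaxation order is attached to them.

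### 2.2 Lower Bound Theorem

We consider the two cost families of [14], with two values of the coefficient in each:
$$
\varphi(t)=-2t^2,\ \ \varphi^+(t)=-t^2,\qquad\text{or}\qquad \varphi(t)=t^{1/2},\ \ \varphi^+(t)=2t^{1/2}.\tag{3}
$$

**Theorem 1.** *Fix either case of (3). There is $\gamma>0$ with the following property. For every $\varepsilon>0$ there are $c,c'>0$ and, for infinitely many $p$, a CCTP with $p\le q\le p^{c'}$, integer supplies, all $b_j=7$ and all $f_{ij}\in\{\varphi,\varphi^+\}$, such that*

*1-1. $\zeta\ge\zeta_0+\gamma p$;*

*1-2. $\eta\le\zeta_0+\varepsilon p$ whenever $\eta$ has a $(k,T)$-certificate with $k\le cp$ and $T\le2^{cp}$.*

**Corollary 1.** *Take a CCTP of Theorem 1 with $\varepsilon=\gamma/2$ and $cp\ge2$. Suppose that a relaxation (1) of a linear reformulation has $T\le2^{cp}$ and optimal value greater than $\zeta-\gamma p/2$. Then $|C_\nu|>cp$ for some $\nu$.*

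*Suppose in addition that, on $\mathcal P$, each $\hat g(z(x))$ is affine or depends on one entry of $x$. Then some $\nu$ satisfies both $|C_\nu|>cp$ and $\omega_\nu>cp$, and hence*
$$\binom{|C_\nu|+\omega_\nu-1}{\omega_\nu-1}>2^{cp}.$$

*Proof.* By Theorem 1-1, some $\eta>\zeta_0+\varepsilon p$ is feasible in (1). Substitute $z=z(x)$. The $\nu$th bracket becomes a function of $|C_\nu|$ linear forms in $x$, and it is nonnegative on $\mathcal P$. Thus Theorem 1-2 gives the first claim.

By Farkas' lemma, an affine function that is nonnegative on $\mathcal P$ agrees there with a nonnegative combination of $1$ and the entries $x_{ij}$. Also, a polynomial of degree at most $k$ in $z(x)$ is a finite sum of functions of at most $k$ entries. Under the additional assumption, every bracket with $\omega_\nu\le cp$ can therefore be placed in the second sum of (2), with $k=\lfloor cp\rfloor$. Every bracket with $|C_\nu|\le cp$ can be placed in the first sum. By Theorem 1-2, some bracket is of neither type. The binomial coefficient is then at least $\binom{2k+1}{k}\ge2^{k+1}$. ∎

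This binomial coefficient is the size of a matrix variable even after its degree has been lowered by one, as is done in [14] by Reznick's theorem. On the same CCTPs, the hierarchy of [14] converges to $\zeta$ with at most $2pq$ components of size at most $p+1$.

## 3 Construction of the CCTPs

### 3.1 Parity Equations and a Hypergraph

A *parity equation* on $w\in\{0,1\}^n$ prescribes the sum modulo $2$ of three distinct variables. The degree of a function on $\{0,1\}^n$ is that of its multilinear representation.

**Theorem 2.** *([6, 16]) There is $\alpha\in(0,1)$ such that, for $20n$ independent uniformly random parity equations, the following holds with probability $1-o(1)$. There is a linear functional $\widetilde{\mathbb E}$ on the real functions on $\{0,1\}^n$ such that $\widetilde{\mathbb E}1=1$, $\widetilde{\mathbb E}G^2\ge0$ whenever $\deg G\le\alpha n$, and $\widetilde{\mathbb E}$ vanishes on the indicator function of the violation of each equation.*

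A nonnegative function of at most $\alpha n$ variables is the square of a function of the same variables. Consequently,
$$
\min G\le\widetilde{\mathbb E}G\le\max G\qquad\text{if $G$ depends on at most $\alpha n$ variables.}\tag{4}
$$
We need a version with boundedly many occurrences of each variable. Its routine proof is in the Appendix. Put $B=7320$.

**Lemma 1.** *For every large $n$ there is a system of $m$ parity equations, $19n\le m\le20n$, in which each variable occurs at most $B$ times and every $w$ violates at least $m/4$ equations. It has a functional as in Theorem 2 that also satisfies $|\widetilde{\mathbb E}G|\le2^n\max|G|$ for all $G$.*

Fix this system. An *occurrence* is a pair $o=(D,v)$, where $D$ is an equation and $v$ is a variable in $D$. Arrange the occurrences of each variable in a cycle, and let $o^+$ be the successor of $o$. If the variable occurs once, then $o^+=o$.

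Let $I'$ consist of the $m$ equations and the $6m$ pairs $(o,b)$ with $b\in\{0,1\}$. For each equation $D$ and each of the four assignments $\xi$ to its variables that satisfy it, define a hyperedge on $I'$ by
$$
e(D,\xi)=\{D\}\cup\{(o,\xi_v),\ (o^+,1-\xi_v):\ o=(D,v),\ v\text{ in }D\}.
$$
Hyperedges with different labels $(D,\xi)$ are regarded as different. For $e=e(D,\xi)$, let $\chi_e(w)$ be $1$ if $w$ agrees with $\xi$ and $0$ otherwise.

**Lemma 2.**

*2-1. Each hyperedge has seven vertices. Each vertex lies in four hyperedges, which come from at most two equations.*

*2-2. For each $i\in I'$, we have $\sum_{e\ni i}\chi_e(w)\le1$ for all $w$, and $\sum_{e\ni i}\widetilde{\mathbb E}\chi_e=1$. Hence $\sum_e\widetilde{\mathbb E}\chi_e=m$.*

*2-3. A family of pairwise disjoint hyperedges has at most $m-m/(12B)$ members.*

*Proof.* The seven listed vertices of a hyperedge are distinct. The vertex $D$ lies in exactly the four hyperedges of $D$. So does $(o,b)$ if $o=o^+=(D,v)$. Now let $o=(D,v)$ and $o^+=(D',v)$ be different. Then $(o^+,b)$ lies in the two hyperedges of $D'$ with $\xi_v=b$ and in the two hyperedges of $D$ with $\xi_v=1-b$. This proves 2-1.

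The same description shows that $\sum_{e\ni i}\chi_e(w)\le1$, with equality if $w$ satisfies the equations involved. Thus $1-\sum_{e\ni i}\chi_e$ lies between $0$ and the sum of at most two violation indicators. By (4), $\widetilde{\mathbb E}$ vanishes on it. Summing over $i$ completes 2-2.

A disjoint family contains at most one hyperedge per equation. Suppose that it misses $m'$ equations, and call their variables *exceptional*. If $v$ is not exceptional, disjointness at the vertices $(o^+,b)$ forces the chosen hyperedges to agree on $\xi_v$ around the cycle of $v$. Let $w$ take these common values. Every equation violated by $w$ contains an exceptional variable. Hence $m/4\le3m'B$, which is 2-3. ∎

### 3.2 Suppliers, Demanders and Costs

Let $I=I'\cup\{0\}$, so that $p=7m+1$. Supplier $0$ is called the *hub*. An *incidence* is a pair $l=(i,e)$ with $i\in e$. The set $\mathcal L$ of incidences has $L=28m\le4p$ elements.

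Fix $c\in(0,\alpha/2000]$, to be specified in Section 5, and put
$$
k=\lceil cp\rceil,\quad N=L^2,\quad Q=p^{3+\lceil6/c\rceil},\quad M=Q^{10},\quad\delta=Q^{-26},\quad\rho=Q^{-43}.
$$
All demands equal $7$. The demanders are divided into the following groups.

- For each hyperedge $e$, there is a group $J_e$ of $1+7LM$ demanders.
- For each $i\in I'$, there is a group $J_i$ of $2+4LM$ demanders.

Thus $q=18m+2NM$. The supplies are
$$a_i=8+28LM\quad(i\in I'),\qquad a_0=70m+7NM.$$
They sum to $7q$. Modulo $7$, we have $a_i\equiv1$ for $i\in I'$ and $a_0\equiv0$.

An arc $(i,j)$ is *cheap* if $i=0$, or $j\in J_i$, or $j\in J_e$ with $i\in e$. All other arcs are *expensive*. We set $f_{ij}=\varphi$ on cheap arcs and $f_{ij}=\varphi^+$ on expensive arcs.

From now on $c$ is fixed and $n$ is sufficiently large. In particular,
$$
12k\le\alpha n,\qquad 270k\le Q,\qquad N+1\le p^3\le Q,\qquad p\le q\le Q^{11},\qquad pq\le Q^{12}.\tag{5}
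$$

### 3.3 Evaluating the Optimal Value

Define $\psi(t)=\varphi(t)-t\varphi(7)/7$ on $[0,7]$. It is strictly concave and vanishes at $0$ and $7$. We extend it to $\mathbb R$ with period $7$. Every feasible solution of $(\mathbf Q)$ or of the simplified problem satisfies
$$
f(x)=q\varphi(7)+\sum_{i,j}\psi(x_{ij})+\sum_{(i,j)\text{ expensive}}(\varphi^+-\varphi)(x_{ij}).\tag{6}
$$
We also have
$$
\psi(t)+\psi(t')>\psi(t+t'),\qquad 0<t,t'<7.\tag{7}
$$
For $t+t'\le7$ this follows from strict concavity and $\psi(0)=0$. For $t+t'>7$, apply that case to the function $\psi(7-\cdot)$ at $7-t$ and $7-t'$.

**Proposition 1.** *We have $\zeta_0=q\varphi(7)+7m\psi(1)$ and $\zeta\ge\zeta_0+\gamma p$, where $\gamma>0$ depends only on the case chosen in (3).*

*Proof.* Both problems minimize a concave function over a polytope with integer vertices, so it suffices to consider integer $x$. Let $\gamma_0>0$ be a common lower bound for $\psi(t)$ and $\psi(t)+\psi(t')-\psi(t+t')$ over $t,t'\in\{1,\dots,6\}$, and for $\varphi^+-\varphi$ on $\{1,\dots,7\}$.

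Call an entry *partial* if it lies in $\{1,\dots,6\}$. Let $P_i$ be the number of partial entries of supplier $i$, and let $P^+$ be the number of positive entries on expensive arcs.

In the list of partial entries of one supplier, repeatedly replace two entries by their sum modulo $7$, discarding zeros. A step shortens the list by one or two and decreases the sum of $\psi$ by at least $\gamma_0$ or $2\gamma_0$, respectively. The final list is $(1)$ for $i\in I'$ and is empty for the hub. Hence (6) gives
$$
f(x)\ge q\varphi(7)+7m\psi(1)+\gamma_0\Big(\sum_{i\in I'}(P_i-1)+P_0+P^+\Big),\tag{8}
$$
where $P_i\ge1$ for $i\in I'$. In the simplified problem, each $i\in I'$ can send $1$ to one member of $J_i$ and $7$ to all the others, while the hub sends only amounts $0$ and $7$. This proves the formula for $\zeta_0$.

Now let $x$ be an integer optimal solution of $(\mathbf Q)$. Call a partial entry *bad* if it belongs to the hub, belongs to a supplier with $P_i\ge2$, or lies on an expensive arc. By (8), there are at most $2(\zeta-\zeta_0)/\gamma_0$ bad entries.

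Consider a demander that has partial entries but no bad entry. All its positive entries are partial. Each is the only partial entry of some $i\in I'$, so it equals $1$. There are therefore seven of them, all on cheap arcs. This means that the demander lies in some $J_e$ and is served exactly by the members of $e$.

The hyperedges obtained from different such demanders are disjoint. By Lemma 2-3, they leave at least $7m/(12B)$ suppliers of $I'$ uncovered. Each uncovered supplier has a partial entry at a demander with a bad entry, and a demander has at most seven partial entries. So there are at least $m/(12B)$ bad entries. It follows that
$$\zeta-\zeta_0\ge\frac{\gamma_0m}{24B}\ge\frac{\gamma_0}{192B}\,p.$$
∎

*Remark 1.* The bound $\zeta_0$ has a $(2,2pq)$-certificate. With the partial sums $y_{ij}=x_{ij}+\dots+x_{iq}$ of [14], it reads
$$
f-\zeta_0=\sum_i\sum_{j<q}\big(\psi(y_{ij}-y_{i,j+1})+\psi(y_{i,j+1})-\psi(y_{ij})\big)+\sum_{\text{expensive}}(\varphi^+-\varphi)(x_{ij}),
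$$
and its terms are nonnegative by (7). Theorem 1 thus says that enlarging the components from $2$ to $cp$ gains at most $\varepsilon p$.

*Remark 2.* The order $p$ of the error cannot be increased. Replace each $f_{ij}$ by its secant on $[0,7]$. The resulting linear program has an optimal vertex whose support is a forest. At most $2(p-1)$ of its entries lie strictly between $0$ and $7$. Hence the value of this linear program is $\zeta-O(p)$, and it has a $(1,pq+1)$-certificate.

## 4 Linear Images of Random Perturbations

### 4.1 Observations on a Single Linear Map

Fix a real $k\times pq$ matrix $A$. The set $A(\mathcal P-\mathcal P)$ is compact, convex and symmetric. It is the unit ball of a norm $\|\cdot\|$ on its linear span $\mathcal E$, and $\dim\mathcal E\le k$. By the usual volume argument, a ball of radius $r_1$ in $\mathcal E$ can be covered by at most $(3r_1/r_2)^k$ balls of radius $r_2\le r_1$.

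Let $Z$ be uniformly distributed on $\mathcal P$, with respect to volume in its affine hull.

**Lemma 3.** *If $v\in\mathcal E$ and $\|v\|\le\rho$, then $\tau(\delta AZ;v)\le Q^{-5}$.*

*Proof.* Put $\lambda=\rho/\delta=Q^{-17}$. We can write $v=\delta\lambda A(x'-x'')$ with $x',x''\in\mathcal P$. Both $\mathcal P$ and $\mathcal P+\lambda(x'-x'')$ contain $(1-\lambda)\mathcal P+\lambda x'$. Hence
$$\tau(Z;\lambda(x'-x''))\le1-(1-\lambda)^{\dim\mathcal P}\le pq\lambda\le Q^{-5}.$$
Applying $\delta A$ does not increase the distance. ∎

**Lemma 4.** *Let $v_1,\dots,v_{45k}\in\mathcal E$ have norm at most $1$. There are integers $\kappa_l$ with $|\kappa_l|\le Q$, not all divisible by $7$, such that $\|\sum_l\kappa_lv_l\|\le\rho$.*

*Proof.* The $(Q+1)^{45k}$ combinations with coefficients in $\{0,\dots,Q\}$ lie in a ball of radius $45kQ$. This ball is covered by at most $(270kQ^{44})^k\le Q^{45k}$ balls of radius $\rho/2$. Two combinations lie in the same small ball. Subtract their coefficient vectors and divide by the largest possible power of $7$. ∎

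**Lemma 5.** *Let $v_0,\dots,v_M\in\mathcal E$ have norm at most $1$. Let $\beta_0,\dots,\beta_M$ be independent uniform bits, independent of $Z$, and put $Y_r=7\sum_{r'\ne r}\beta_{r'}v_{r'}+\delta AZ$. Then*
$$\frac1{M+1}\sum_{r=0}^M\tau(Y_r;7v_r)\le2pQ^{-5}.$$

*Proof.* The vector $S=7\sum_r\beta_rv_r$ has norm at most $7(M+1)$. Round it to a vector $\hat S\in\mathcal E$ with $\|S-\hat S\|\le\rho$ that takes at most $(21(M+1)/\rho)^k\le Q^{54k}$ values.

Let $t_r$ be the total variation distance between the laws of $\hat S$ given $\beta_r=0$ and given $\beta_r=1$. Each of these laws is at distance $t_r/2$ from the unconditional law. By Pinsker's inequality, the mutual information of $\beta_r$ and $\hat S$ is at least $t_r^2/2$. Since the bits are independent, these mutual informations sum to at most the entropy of $\hat S$, which is at most $54k\ln Q$. The Cauchy–Schwarz inequality now gives
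$$\frac1{M+1}\sum_rt_r\le\Big(\frac{108k\ln Q}{M+1}\Big)^{1/2}\le pQ^{-5}.$$

Given $\beta_r=b$, the vector $S+\delta AZ$ has the law of $Y_r+7bv_r$. By Lemma 3, this law is within $Q^{-5}$ of the conditional law of $\hat S+\delta AZ$. Hence $\tau(Y_r;7v_r)\le t_r+2Q^{-5}$, and the claim follows. ∎

### 4.2 Labeling the Demanders

For $i\in I'$ and demanders $j\ne j'$, let $d(i;j,j')\in\mathbb R^{pq}$ move one unit of supplier $i$ from $j$ to $j'$ and one unit of the hub from $j'$ to $j$. This preserves all row and column sums. Some feasible solution has $x_{ij}\ge1$ and $x_{0j'}\ge1$, so $d(i;j,j')\in\mathcal P-\mathcal P$. Therefore $\|Ad(i;j,j')\|\le1$ for every $A$.

A *labeling* assigns the following names bijectively to the members of each group. Here $1\le t\le L$ and $1\le r\le M$.

- The members of $J_e$ are named $j_e$ and $j^+_{t,l,r}$, where $l$ runs over the seven incidences of $e$.
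- The members of $J_i$ are named $j_i$, $j_i'$ and $j^-_{t,l,r}$, where $l$ runs over the four incidences of $i$.

The CCTP does not depend on the labeling, so we may choose the labeling after seeing a certificate.

Let $\mathcal U=\{1,\dots,L\}\times\mathcal L$, which has $N$ elements. For $l=(i,e)$ and $(t,l)\in\mathcal U$, define
$$
d_l=d(i;j_i,j_e),\qquad d_{t,l,r}=d(i;j^-_{t,l,r},j^+_{t,l,r}),\qquad W_{t,l}=7\sum_{r=1}^M\beta_{t,l,r}\,d_{t,l,r}+\delta Z_{t,l}.
$$
The $\beta_{t,l,r}$ are uniform bits, the $Z_{t,l}$ are uniform on $\mathcal P$, and all are independent. The first part of $W_{t,l}$ will exchange whole demands between cheap arcs, at no cost.

An incidence $l$ is *heavy* for $A$ if $\tau(AW_{t,l};7Ad_l)>Q^{-3}$ for some $t$. Two different incidences *conflict* if they have the same supplier or the same hyperedge. Each incidence conflicts with exactly nine others.

**Lemma 6.** *Let $A_1,\dots,A_T$ be real $k\times pq$ matrices with $T\le2^k$. There is a labeling under which each $A_\nu$ has fewer than $10k$ heavy incidences.*

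*Proof.* Label the groups independently and uniformly at random. Fix $A$, $t$ and $l$. The vectors $d_l,d_{t,l,1},\dots,d_{t,l,M}$ are exchangeable, because permuting the corresponding names in both groups preserves the distribution of the labeling. By Lemma 5, the mean of $\tau(AW_{t,l};7Ad_l)$ over labelings is at most $2pQ^{-5}$. Markov's inequality and a union bound over $t$ show that $l$ is heavy with probability at most $2pL/Q^2\le1/Q$.

Whether $(i,e)$ is heavy depends only on the labels in $J_i$ and $J_e$. These events are therefore mutually independent for pairwise nonconflicting incidences. Any $10k$ incidences contain $k$ pairwise nonconflicting ones. So $A$ has at least $10k$ heavy incidences with probability at most $(L/Q)^k<2^{-k}$. A union bound over the matrices finishes the proof. ∎

### 4.3 Reduction to Linear Forms Modulo 7

Fix a labeling. For $s\in\{0,\dots,6\}^{\mathcal L}$, let $\mu_s$ be the law of
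$$A\Big(\sum_{l\in\mathcal L}s_ld_l+\sum_{u\in\mathcal U}W_u\Big).$$
For $F\subseteq\mathcal U$, put $\pi_F=Q^{-|F|}(1-1/Q)^{N-|F|}$. The following decomposition is the main step of the proof.

**Proposition 2.** *Suppose that $A$ has fewer than $10k$ heavy incidences. For each $F\subseteq\mathcal U$ there is a space $V_F$ of linear forms on $\mathbb F_7^{\mathcal L}$, with $\dim V_F\le55k+2|F|$, such that*
$$\mu_s=\sum_{F\subseteq\mathcal U}\pi_F\,\mu_{F,s}\qquad\text{for all }s.$$
*Here $\mu_{F,s}$ is a probability measure on $\mathbb R^k$ that depends on $s$ only through the values of the forms in $V_F$.*

*Proof.* Write $v_l=Ad_l$. We perform Gaussian elimination modulo $7$ and record the real errors that it creates. Initially, the incidences that are not heavy are *active*, and $s^{(0)}=s$.

Step $t$ is performed if at least $45k$ incidences are active. Lemma 4 gives an integer vector $\kappa^{(t)}$, supported on active incidences, with
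$$|\kappa^{(t)}_l|\le Q,\qquad\Big\|\sum_l\kappa^{(t)}_lv_l\Big\|\le\rho.$$
It also gives an active $l_t$ with $\kappa^{(t)}_{l_t}\not\equiv0\pmod7$. These choices do not depend on $s$. Define $\lambda_t\in\{0,\dots,6\}$ and $s^{(t)}\in\{0,\dots,6\}^{\mathcal L}$ by
$$\lambda_t\kappa^{(t)}_{l_t}\equiv s^{(t-1)}_{l_t},\qquad s^{(t)}\equiv s^{(t-1)}-\lambda_t\kappa^{(t)}\pmod 7.$$
Then declare $l_t$ inactive. Its coordinate is now zero and remains zero. By induction, every $\lambda_t$ and every $s_l^{(t)}$ is an $\mathbb F_7$-linear form in $s$.

Over the integers we have
$$s_l^{(t-1)}-s_l^{(t)}=\lambda_t\kappa_l^{(t)}+7K_{t,l},\qquad|K_{t,l}|\le(6+6Q)/7\le Q.$$
The integer $K_{t,l}$ is determined by the two forms $\lambda_t$ and $s_l^{(t-1)}$. It vanishes unless $l$ is active at the start of step $t$. Put
$$
\Delta_{t,l}(s)=7K_{t,l}v_l+\begin{cases}\lambda_t\sum_{l'}\kappa^{(t)}_{l'}v_{l'},&l=l_t,\\0,&l\ne l_t.\end{cases}
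$$
The process stops after at most $L$ steps, and we set $\Delta_{t,l}=0$ for steps not performed. The final vector $s^*$ is supported on a fixed set of at most $55k$ incidences, namely the heavy ones and those still active. Telescoping gives
$$
A\Big(\sum_ls_ld_l+\sum_uW_u\Big)=\sum_ls^*_lv_l+\sum_{u\in\mathcal U}\big(AW_u+\Delta_u(s)\big).\tag{9}
$$

Active incidences are not heavy. Together with Lemma 3 and the subadditivity of $\tau$, this yields
$$\tau(AW_u;\Delta_u(s))\le Q\cdot Q^{-3}+6Q^{-5}\le\frac1{49Q}.$$
For fixed $u$, the shift $\Delta_u(s)$ is determined by two forms, so it takes at most $49$ values. The laws of $AW_u+\Delta_u(s)$ therefore have a common lower bound of mass at least $1-1/Q$. Indeed, the infimum of these laws and the law of $AW_u$ loses at most the sum of the $49$ distances. Thus the law of $AW_u+\Delta_u(s)$ can be written as
$$(1-1/Q)\,\mu'_u+(1/Q)\,\mu''_{u,s}.$$
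Both $\mu'_u$ and $\mu''_{u,s}$ are probability measures. The first does not depend on $s$, and the second depends only on the two forms of $u$.

The summands in (9) are independent. Expand their convolution, and let $F$ be the set of $u$ for which the second term is selected. The corresponding measure has weight $\pi_F$. It depends only on the coordinates of $s^*$ and on the two forms of each $u\in F$. Let $V_F$ be the span of these forms. ∎

### 4.4 Reducing the Supports of the Linear Forms

Let $R$ be a set of pairwise nonconflicting incidences. An incidence is *free* if it is not in $R$ and conflicts with no member of $R$.

For a space $V$ of linear forms on $\mathbb F_7^{\mathcal L}$, let $V^R$ be the subspace of forms whose coefficients on $R$ are zero. Let $S_R(V)$ be the set of free incidences on which some form in $V^R$ has a nonzero coefficient.

**Lemma 7.** *Let $\mathcal V$ be a family of at most $4^k$ spaces of linear forms, each of dimension at most $56k$. There is a set $R$ of pairwise nonconflicting incidences such that $|R|\le K_0k$ and $|S_R(V)|\le\alpha n/3$ for all $V\in\mathcal V$. The constant $K_0$ depends only on $\alpha$.*

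*Proof.* Put $\alpha'=\alpha/1680$, so that $\alpha'\le\alpha n/(3L)$. Start with $R=\emptyset$ and draw $\lceil82k/\alpha'\rceil$ independent uniform incidences. Add each one to $R$ if it is free when drawn.

Fix $V$. Both $V^R$ and $S_R(V)$ can only shrink. Let $\Phi=2^{\dim V^R}$ while $|S_R(V)|>\alpha n/3$, and $\Phi=0$ afterwards. If $\Phi>0$, the next draw lies in $S_R(V)$ with probability at least $\alpha'$. In that event it is added to $R$, and $\dim V^R$ drops by one.

Each draw therefore multiplies the expectation of $\Phi$ by at most $1-\alpha'/2$. At the end, $\Pr[\Phi>0]\le2^{56k}\exp(-41k)$. Since $2^{58}<\exp(41)$, a union bound over $\mathcal V$ proves the lemma. ∎

**Lemma 8.** *Let $s,s'\in\mathbb F_7^{\mathcal L}$ be supported on the free incidences and agree on $S_R(V)$. Let $s_R$ be uniform on the vectors supported on $R$. Then the forms in $V$ have the same joint distribution at $s+s_R$ and at $s'+s_R$.*

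*Proof.* Every form in $V^R$ vanishes at $s-s'$. The common kernel of $V^R$ is the sum of the common kernel of $V$ and the space of vectors supported on $R$. A shift in the first space does not change the values of the forms. A shift in the second does not change the law of $s_R$. ∎

## 5 Proof of the Lower Bound Theorem

Proposition 1 gives Theorem 1-1, and (5) gives $p\le q\le p^{c'}$. To prove Theorem 1-2, fix a $(k,T)$-certificate (2) with $k=\lceil cp\rceil$ and $T\le2^k$. This includes all smaller values of $k$.

We may assume $\eta\ge\zeta_0$. All terms on the right of (2) are nonnegative on $\mathcal P$. Each is therefore at most $\max_{\mathcal P}f-\zeta_0\le98pq$ there. We set $\sigma_\nu=0$ outside $A_\nu\mathcal P$.

### 5.1 Constructing Random Feasible Solutions

Choose a labeling by Lemma 6. Apply Proposition 2 to each $A_\nu$ to obtain spaces $V_{\nu,F}$. Put
$$F_0=\Big\lfloor\frac{k}{3\log_2p}\Big\rfloor.$$
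There are at most $(N+1)^{F_0}\le2^k$ sets $F$ with $|F|\le F_0$, and $\dim V_{\nu,F}\le56k$ for each of them. Apply Lemma 7 to the family of all these spaces to obtain $R$. For the remaining sets $F$, we have
$$
\sum_{|F|>F_0}\pi_F\le(N/Q)^{F_0+1}\le p^{-(6/c)\,k/(3\log_2p)}\le2^{-2p}.\tag{10}
$$

Define $x^0\in\mathcal P$ as follows. Each $i\in I'$ sends $1$ to $j_i$ and $7$ to every other member of $J_i$. The hub meets all remaining demand. Put
$$x^R=x^0+\sum_{l=(i,e)\in R}\big(7\,d(i;j_i',j_i)+d_l\big).$$
For $w\in\{0,1\}^n$, define a random vector $s(w)$ by
$$
s_l(w)=\begin{cases}\text{a uniform element of }\{0,\dots,6\},&l\in R,\\ \chi_e(w),&l=(i,e)\text{ is free},\\ 0,&\text{otherwise.}\end{cases}
$$
The uniform elements are independent of each other and of the $W_u$. The same random choices are used for all $w$. Finally, put
$$
x(w)=x^R+\sum_ls_l(w)\,d_l+7\sum_{t,l,r}\beta_{t,l,r}\,d_{t,l,r},\qquad X(w)=\frac{x(w)+\delta\sum_uZ_u}{1+N\delta}.
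$$

**Lemma 9.** *For every outcome of the random choices and every $w$, both $x(w)$ and $X(w)$ lie in $\mathcal P$. The point $x(w)$ is integer and uses only cheap arcs. For a fixed outcome, the entries of $x(w)$ and $X(w)$ at any one demander depend on at most six variables of $w$.*

*Proof.* All moves preserve row and column sums and involve only cheap arcs. It remains to check that the entries of the suppliers in $I'$ are nonnegative and total at most $7$ at each demander.

A demander other than the $j_e$ and $j_i$ receives $0$ or $7$ from one supplier of $I'$. If $l=(i,e)\in R$, then $i$ sends $1+s_l$ to $j_e$ and $7-s_l$ to $j_i$. No other supplier of $I'$ serves these two demanders, since the incidences conflicting with $l$ are outside $R$ and have $s$-value zero.

If $e$ has no incidence in $R$, then $j_e$ receives at most one unit from each member of $e$. If $i$ has no incidence in $R$, then it sends $1-\sum_{e:\,(i,e)\text{ free}}\chi_e(w)$ to $j_i$. This amount is $0$ or $1$ by Lemma 2-2.

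Hence $x(w)\in\mathcal P$, and $X(w)$ is a convex combination of points of $\mathcal P$. The last claim follows from Lemma 2-1. ∎

For a bounded function $G$ on $\mathcal P$, define
$$\Lambda(G)=\widetilde{\mathbb E}\big[\,w\mapsto\mathbb E\,G(X(w))\,\big],$$
where $\mathbb E$ is the expectation over the random choices. The functional $\Lambda$ is linear and $\Lambda(1)=1$. Since $\widetilde{\mathbb E}$ is a finite linear combination of evaluations, it commutes with $\mathbb E$.

### 5.2 Evaluating the Certificate

**Lemma 10.** *$\Lambda(f)\le\zeta_0+140(\max\psi)K_0k+o(1)$.*

*Proof.* Fix an outcome of the random choices and apply (6) to $x(w)$. Only the demanders $j_e$ and $j_i$ contribute to $\sum\psi(x_{ij}(w))$.

- If all incidences of $e$ are free, then $j_e$ contributes $7\psi(1)\chi_e(w)$.
- If all incidences of $i$ are free, then $j_i$ contributes $(\psi(1)+\psi(6))\big(1-\sum_{e\ni i}\chi_e(w)\big)$.
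- At most $10|R|$ incidences are not free, so at most $20|R|$ of these demanders remain. Each contributes at most $7\max\psi$.

Apply $\widetilde{\mathbb E}$ to each contribution. Using (4), Lemma 2-2 and $\widetilde{\mathbb E}\chi_e\ge0$, we obtain
$$\widetilde{\mathbb E}f(x(w))\le q\varphi(7)+7m\psi(1)+140(\max\psi)|R|.$$

Next, $|X_{ij}(w)-x_{ij}(w)|\le7N\delta$. All functions in (3) satisfy $|f_{ij}(t)-f_{ij}(t')|\le75|t-t'|^{1/2}$ on $[0,7]$. Applying (4) to each arc separately gives
$$\big|\widetilde{\mathbb E}f(X(w))-\widetilde{\mathbb E}f(x(w))\big|\le75\,pq\,(7N\delta)^{1/2}=O(p/Q).$$
Averaging over the outcomes and using $|R|\le K_0k$ proves the lemma. ∎

**Lemma 11.** *Each term $gh^2$ of (2) satisfies $\Lambda(gh^2)\ge0$. For each $\nu$,*
$$\Lambda\big(\sigma_\nu(A_\nu\,\cdot)\big)\ge-98pq\cdot2^{n-2p}.$$

*Proof.* Fix an outcome. By Lemma 9, $g(X(w))$ is a nonnegative function of at most $6k$ variables, and $h(X(w))$ has degree at most $6k$. Thus $g(X(w))^{1/2}h(X(w))$ has degree at most $12k\le\alpha n$, and $\widetilde{\mathbb E}$ is nonnegative on its square. Averaging gives the first claim.

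For the second claim, note that
$$(1+N\delta)X(w)=x^R+\sum_ls_l(w)\,d_l+\sum_uW_u.$$
Proposition 2, applied to $A_\nu$, gives
$$\mathbb E\,\sigma_\nu(A_\nu X(w))=\sum_F\pi_FG_F(w),\qquad G_F(w)=\mathbb E\int\sigma_\nu\Big(\frac{A_\nu x^R+y}{1+N\delta}\Big)\,d\mu_{F,s(w)}(y).$$
The last expectation is over the coordinates of $s(w)$ in $R$. We have $0\le G_F\le98pq$.

If $|F|\le F_0$, Lemma 8 shows that $G_F$ depends only on the values $\chi_e(w)$ with $(i,e)\in S_R(V_{\nu,F})$. By the choice of $R$, these involve at most $\alpha n$ variables. Hence $\widetilde{\mathbb E}G_F\ge0$ by (4).

For every other $F$, Lemma 1 gives $\widetilde{\mathbb E}G_F\ge-98pq\cdot2^n$. These sets have total weight at most $2^{-2p}$ by (10). ∎

*Proof of Theorem 1-2.* Apply $\Lambda$ to (2). Since $k\le n\le p/133$, Lemma 11 yields
$$\Lambda(f)-\eta\ge-98pq\cdot2^{k+n-2p}=-o(1).$$
By Lemma 10,
$$\eta\le\zeta_0+140(\max\psi)K_0\lceil cp\rceil+o(1),$$
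where the $o(1)$ term does not depend on the certificate. Choose
$$c=\min\Big\{\frac{\alpha}{2000},\ \frac{\varepsilon}{280(\max\psi)K_0}\Big\}.$$
Then $\eta\le\zeta_0+\varepsilon p$ for all large $n$. ∎

## 6 Concluding Remarks

Theorem 1 and the hierarchy of [14] together determine the worst-case component size needed for convergence. It is $\Theta(\min\{p,q\})$ among linear reformulations with subexponentially many components. The leading constant remains open.

Two restrictions in the theorem come from the proof. First, Lemma 5 needs large groups of identical demanders, so $q$ is a large power of $p$. The error $\Omega(p)$ is then small compared with $|\zeta|=\Theta(q)$, although it has the largest possible order by Remark 2. We do not know whether $q=O(p)$ suffices. Second, the bound on $T$ enters Lemmas 6 and 7 and the final summation. We do not know whether an unlimited number of small components can give convergence.

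The requirement that all feasible solutions be kept is essential to Definition 1. A single linear form with coefficients $1,8,8^2,\dots$ separates the integer points of our polytope. If (2) were required only at those points, then $\zeta$ would have a $(1,1)$-certificate. A lower bound for reformulations with integrality constraints would have to take the relaxation order into account.

## Appendix: Proof of Lemma 1

Draw $20n$ equations as in Theorem 2. A fixed $w$ violates each independently with probability $1/2$. By Hoeffding's inequality, it violates fewer than $7n$ with probability at most $\exp(-0.9n)$. Hence, with probability $1-o(1)$, every $w$ violates at least $7n$ equations.

The number $n_v$ of occurrences of a variable $v$ is binomial with mean $60$, so $\mathbb En_v^2\le3660$. The expected number of equations containing a variable with $n_v>B$ is therefore at most $3660n/B=n/2$. With probability at least $1/2$, there are at most $n$ such equations.

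Choose a system with these two properties and the property in Theorem 2, and delete the equations just described. Then $19n\le m\le20n$, each variable occurs at most $B$ times, and every $w$ violates at least $6n\ge m/4$ equations. The functional remains valid for the smaller system.

For $S\subseteq\{1,\dots,n\}$, let $\Pi_S(w)=\prod_{v\in S}(1-2w_v)$. These functions form an orthonormal basis under the uniform distribution. Redefine $\widetilde{\mathbb E}\Pi_S=0$ for $|S|>2\lfloor\alpha n\rfloor$, which does not affect the properties in Theorem 2. Any smaller $S$ is a disjoint union of sets $S'$ and $S''$ of size at most $\alpha n$. Then $\widetilde{\mathbb E}(\Pi_{S'}\pm\Pi_{S''})^2\ge0$ gives $|\widetilde{\mathbb E}\Pi_S|\le1$. Each of the $2^n$ coefficients of $G$ in this basis has absolute value at most $\max|G|$. Thus $|\widetilde{\mathbb E}G|\le2^n\max|G|$. ∎
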